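\documentclass[pra,twocolumn]{revtex4}
\usepackage{amsfonts,amsmath,amsthm,bm,braket,hyperref}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Effective-Resistance Bounds for Quantum Perceptron Search and Set Disjointness on Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Version space training looks through $K$ given candidate perceptrons for one that classifies every example correctly. We ask how many rounds of quantum communication this takes when the examples are stored at $s\ge2$ sites of a network and local computation is free. Regard the bandwidths of the links as conductances, let $m$ be their sum, and let $R$ be the largest effective resistance between two sites. We prove that $\Omega(\sqrt{KR})$ rounds are necessary in the worst case on every network, even with prior entanglement, and that $\widetilde O(\sqrt{sKR}+m)$ rounds suffice. The bounds agree up to polylogarithmic factors when $s$ is bounded and $K\ge m^3$. For two sites the decision problem is set disjointness. On a path of $d$ links of bandwidth $b$ we obtain its complexity, $\Theta(d+\sqrt{Kd/b})$, for all values of the parameters, which closes the gap left by Le Gall and Magniez and by Magniez and Nayak. It follows that computing the diameter $D$ of an $n$-node network in the quantum CONGEST model takes $\widetilde\Theta(\sqrt{nD})$ rounds for $4\le D\le n/(4\log_2 n)$. The lower bound comes from a direct entropic argument that does not use the polynomial method.
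\end{abstract}

\maketitle

\section{Introduction}

Quantum search~\cite{grover} gives a quadratic saving in the number of times an input is consulted, and many quantum machine learning algorithms inherit their advantage from it. A count of queries, however, treats all data as equally close to the processor. When the data are spread over several machines, each query has to travel through links of limited bandwidth, and the running time depends on the shape of the network.

The perceptron is a convenient model in which to study this effect. In version space training one fixes $K$ candidate hyperplanes and looks for a candidate that is correct on all $N$ examples. Wiebe, Kapoor and Svore~\cite{wiebe} did this with $O(N\sqrt K)$ queries. Liao, Sanders and Byrnes~\cite{liao} recognized the task as a \emph{multi-criterion search} and showed that its query complexity is $\Theta(\sqrt{NK})$. They left open whether the advantage carries over to running time. We take up this question for the time spent on communication, when different criteria are held in different places.

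With two criteria, the decision version is set disjointness. Over a single link it needs $\Theta(K)$ bits~\cite{ks} but only $\Theta(\sqrt K)$ qubits~\cite{bcw,aa,razborov}. Much less is known once the two parties are separated. On a path of $d\le K$ links, parallel Grover searches take $\widetilde O(\sqrt{Kd})$ rounds. Le Gall and Magniez~\cite{lgm} proved that this is optimal if the intermediate nodes have very little memory, using the bounded-round lower bound of Ref.~\cite{bgkmt}. Without a memory restriction, the best lower bound we know of is the $\widetilde\Omega((Kd^2)^{1/3}+\sqrt K)$ of Magniez and Nayak~\cite{mn}. They also showed that their technique cannot go further: it applies to a two-oracle query model in which their bound is attained. The same gap has stood for computing the diameter of a network~\cite{lgm,mn}.

In this paper we close both gaps, as special cases of a result for arbitrary networks. Classically, the time that two sites need for large $K$ is $\Theta(K/\lambda)$, where $\lambda$ is the capacity of a minimum cut between them; see Ref.~\cite{cllr} for classical bounds on general topologies. We find that the corresponding quantum parameter is the effective resistance $R$. Every protocol needs $\Omega(\sqrt{KR})$ rounds, whatever the memory and prior entanglement of the nodes. A quantum walk attains this bound up to polylogarithmic factors if the number of sites is bounded and $K$ is at least the cube of the total bandwidth. On trees of unit bandwidth we obtain bounds that are tight up to such factors for any number of sites and any $K$.

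We state all bounds in terms of $K$ and not the margin $\gamma$, because the estimate $K=\Theta(1/\gamma)$ used in Refs.~\cite{wiebe,liao} fails in high dimension~\cite{sun}. Our results concern search in a prescribed list of candidates. A protocol that may output any hyperplane solves a different problem.

Section~\ref{sec:background} sets up the model. Section~\ref{sec:idea} explains the ideas informally, and Sec.~\ref{sec:protocol} gives the protocol. Section~\ref{sec:optimality} proves the lower bound and collects the consequences. Section~\ref{sec:conclusion} lists what remains open.

\section{Background}
\label{sec:background}

\subsection{Networks}

A network is a connected graph $G=(V,E)$, known to all nodes, with an integer bandwidth $b_e\ge1$ on each link. Put $m=\sum_eb_e$. In one round every node performs an arbitrary operation on its own finite memory and then sends $b_e$ qubits along each of its links $e$. Our lower bounds allow an arbitrary input-independent entangled state at the start. Our protocols use none. The symbols $\widetilde O$, $\widetilde\Omega$ and $\widetilde\Theta$ hide factors polylogarithmic in $Km$, or in $n$ for the diameter problem.

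The effective resistance between nodes $A$ and $B$ is given by Dirichlet's principle~\cite{doyle}:
\begin{equation}
\label{eq:dirichlet}
\frac1{R(A,B)}=\min_\phi\sum_{e=\{v,v'\}}b_e\,\big(\phi(v)-\phi(v')\big)^2 ,
\end{equation}
where $\phi:V\to[0,1]$ has $\phi(A)=0$ and $\phi(B)=1$. By Thomson's principle, $R(A,B)$ is also the least energy $\sum_e\theta_e^2/b_e$ of a unit flow $\theta$ from $A$ to $B$. In particular,
\begin{equation}
\label{eq:Rrange}
1/m\le R(A,B)\le\operatorname{dist}(A,B)\le m .
\end{equation}

\subsection{Version space training on a network}

A hyperplane $\bm p=(\bm w,\beta)$ is correct on an example $(\bm x,y)$, $y=\pm1$, if $y(\bm w\cdot\bm x+\beta)>0$. The candidates $\bm p_j$, $j\in[K]=\{0,\dots,K-1\}$, are known to everyone. The examples are stored at distinct nodes $v_1,\dots,v_s$, $s\ge2$, which we call sites. Let $g_i(j)=1$ if $\bm p_j$ is correct on every example at $v_i$, and $g_i(j)=0$ otherwise. Each site can evaluate its own $g_i$, for instance by the method of Ref.~\cite{liao}.

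\begin{problem}[Multi-criterion search on a network]
\label{prob}
Site $v_i$ holds $g_i:[K]\to\{0,1\}$. Call $j$ a solution if $g_i(j)=1$ for all $i$. With probability at least $2/3$, site $v_1$ must output a solution, or output $-1$ if there is none.
\end{problem}

The decision version asks only whether a solution exists. Throughout,
\begin{equation}
R=\max_{i,i'}R(v_i,v_{i'}).
\end{equation}

Arbitrary functions $g_i$ already arise from perceptrons in the plane, with at most $K$ examples per site. Take $\bm x_l=(l,l^2)$ with label $+1$, and $\bm p_j=((-2j,1),\,j^2-\tfrac12)$. Then $\bm w\cdot\bm x_l+\beta=(l-j)^2-\tfrac12$, so $\bm p_j$ errs on $\bm x_l$ exactly when $l=j$. A site realizes $g_i$ by storing the points with $g_i(l)=0$.

\subsection{Entropies}

We use natural logarithms for the entropy $S$, the relative entropy $D(\rho\|\sigma)=\tr\rho(\ln\rho-\ln\sigma)$ and the conditional mutual information. The last of these is nonnegative, obeys the chain rule, and satisfies $I(Q:C|\mathcal B)\le2\ln2$ when $C$ is one qubit~\cite{nc}.

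\section{Search on a network: the basic idea}
\label{sec:idea}

Take two sites joined by a path of $d$ links of unit bandwidth. One Grover query costs a round trip, but about $d$ queries can be in transit together. Running $d$ searches over $K/d$ candidates each therefore takes about $d\sqrt{K/d}=\sqrt{Kd}$ rounds. Here $R=d$.

On other networks this strategy is wasteful. Let the sites be opposite corners of an $\ell\times\ell$ grid. Every query must cross one of the two links at a corner, so the strategy still takes about $\sqrt{K\ell}$ rounds, although $R=\Theta(\log\ell)$.

The remedy is to stop carrying queries from site to site. We divide the candidates among $m$ quantum walkers. Each walker is spread uniformly over the network and carries, in superposition, a candidate together with the name of a site that rejects it. If the walker has no solution among its candidates, this state is stationary. Each link is then used by about one walker at a time, even at a bottleneck. If the walker does have a solution, the state is disturbed, and the disturbance is detected after about $\sqrt{(K/m)\,mR}=\sqrt{KR}$ steps when there are two sites.

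The walk and its analysis follow Belovs's electric-network walk~\cite{belovs} and the effective spectral gap lemma~\cite{lmrss}. Paying once for a state that records part of the input, and then reusing it, is also the idea behind the two-oracle algorithm of Ref.~\cite{mn}.

For the lower bound, single out a candidate $j$ and let $\psi^{xy}$ be the state of the network when the two sites give it the values $x$ and $y$. We build an operator $\Gamma^{\rm L}$ on the first site's half of the network that tries to turn $\psi^{00}$ into $\psi^{10}$. An operator $\Gamma^{\rm R}$ on the other half tries to turn $\psi^{00}$ into $\psi^{01}$. Initially their product turns $\psi^{00}$ into $\psi^{11}$. At the end it cannot, since only $\psi^{11}$ reports a solution.

Local operations leave the relevant overlap unchanged. Moving a qubit changes it by at most a constant times the square root of a conditional mutual information, which is $O(1/K)$ for an average $j$. Finally, we average the operators over a nested family of cuts. The contributions of different qubits are then orthogonal, so they add in squares, and the sum of squares is the right side of Eq.~(\ref{eq:dirichlet}).

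\section{Search on a network: the protocol}
\label{sec:protocol}

If $K<m$, the sites can combine their lists along a spanning tree in $O(m)$ rounds. We therefore assume $K\ge m$.

Replace each link $e$ by $b_e$ parallel unit links, and each unit link by two opposite arcs. Let $d_v$ be the number of arcs leaving $v$, and $\ket{\pi_v}$ their uniform superposition. The uniform superposition of all $2m$ arcs is $\ket\pi=\sum_v\sqrt{d_v/2m}\ket{\pi_v}$. Let $\mathsf S$ be the unitary that reverses arcs.

Split the candidates into $m$ blocks of size $k=\max\{32,\lceil K/m\rceil\}$, padded with dummy candidates that $v_1$ rejects. Then $mk\le33K$. Each block has one walker. Its internal space has basis $\ket{j,i}$, with $j$ in the block and $i\in\{0,\dots,s\}$.

Every node $v$ forbids a subspace $\mathcal K_v$ of the internal space. A node that is not a site forbids nothing. Site $v_i$ forbids the span of the vectors $\ket{j,i}$ with $g_i(j)=1$. For $v_1$ we add to this spanning set all vectors
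\begin{equation}
\label{eq:hub}
\ket{j,0}-\ket{j',0},\qquad \ket{j,0}-\sum_{i=1}^s\ket{j,i}.
\end{equation}
Let $P_v$ project onto $\mathcal K_v^\perp$, and define
\begin{equation}
\Pi=\sum_v\ket{\pi_v}\!\bra{\pi_v}\otimes P_v,\qquad U=\mathsf S\,(2\Pi-I).
\end{equation}
Let $c(j)$ be the least $i$ with $g_i(j)=0$, and put $c(j)=s$ if there is none. The walker starts in
\begin{equation}
\psi=\pi\otimes\alpha,\qquad
\alpha=\frac1{\sqrt{2k}}\sum_j\big(\ket{j,0}+\ket{j,c(j)}\big).
\end{equation}

One run of the protocol does the following for all walkers at once.
\begin{enumerate}
\item Prepare $\psi$ and a clock in the uniform superposition of $0,\dots,L-1$. The clock travels with the walker.
\item Apply $U$ as many times as the clock indicates.
\item Raise a flag if the clock is found orthogonal to its initial state.
\end{enumerate}

\begin{lemma}
\label{lem:walk}
There is an $L=O(\sqrt{sKR}+m)$, independent of the input, with the following properties. A walker whose block has no solution is fixed by both $2\Pi-I$ and $\mathsf S$, and never raises a flag. A walker whose block has exactly one solution raises a flag with probability at least $1/4$.
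\end{lemma}

\begin{lemma}
\label{lem:implement}
If there is at most one solution in total, a run can be carried out in $\widetilde O(L+m)$ rounds, with error below any prescribed inverse polynomial in $Km$. At its end $v_1$ knows whether a flag was raised.
\end{lemma}

The proofs are in Appendices~\ref{app:walk} and~\ref{app:implement}. To deal with many solutions, we isolate one by subsampling~\cite{vv}. For each $r=1,\dots,\lceil\log_2K\rceil+1$, site $v_1$ keeps each candidate independently with probability $2^{-r}$ and treats the others as rejected. If there are $\nu\ge1$ solutions, some $r$ has $\frac14<\nu2^{-r}\le\frac12$. For this $r$, exactly one solution survives with probability at least $\nu2^{-r}(1-\nu2^{-r})>1/8$.

If there is no solution, no run raises a flag, apart from the small error of Lemma~\ref{lem:implement}. Repeating each $r$ a logarithmic number of times thus decides the problem with inverse-polynomial error. Binary search on $j$, with $v_1$ rejecting the candidates outside the current interval, then finds a solution. The total is $\widetilde O(\sqrt{sKR}+m)$ rounds.

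\section{Optimality}
\label{sec:optimality}

\subsection{Transfer operators}

Let $\psi_0,\psi_1$ be unit vectors of a finite-dimensional system made of several registers. For a set $\mathcal A$ of registers, let $\tau_x$ be the state of the \emph{complement} of $\mathcal A$ in $\psi_x$, and put
\begin{equation}
\chi(\mathcal A)=S\Big(\frac{\tau_0+\tau_1}2\Big)-\frac{S(\tau_0)+S(\tau_1)}2 .
\end{equation}
This is the information about a uniform bit $x$ that is available outside $\mathcal A$.

When $\chi(\mathcal A)$ is small, Uhlmann's theorem provides a unitary on $\mathcal A$ that takes $\psi_0$ close to $\psi_1$. We need a substitute whose \emph{changes} are controlled by changes in $\chi$. We construct it from the Hilbert-space proof of the monotonicity of relative entropy~\cite{petz,kosaki}; quantitative versions of that proof were developed in Ref.~\cite{cv}.

\begin{lemma}
\label{lem:transfer}
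To every pair $(\psi_0,\psi_1)$ and every $\mathcal A$ one can assign an operator $\Gamma_{\mathcal A}$ acting on $\mathcal A$, with $\|\Gamma_{\mathcal A}\|\le3$, such that the following hold.

(i) If $\psi_0=\psi_1$, then $\Gamma_{\mathcal A}\psi_0=\psi_0$.

(ii) Let $U_0,U_1$ be unitaries on $\mathcal A$ and $W$ a unitary on its complement. Replacing $\psi_x$ by $(U_x\otimes W)\psi_x$ replaces $\Gamma_{\mathcal A}$ by $U_1\Gamma_{\mathcal A}U_0^\dagger$.

(iii) Suppose that, in both states, a qubit of $\mathcal A$ agrees in the computational basis with a qubit outside $\mathcal A$. Then $\Gamma_{\mathcal A}$ commutes with the basis projectors of that qubit.

(iv) For every chain $\mathcal A_0\subseteq\mathcal A_1\subseteq\cdots\subseteq\mathcal A_r$ and all real $a_1,\dots,a_r$,
\begin{multline}
\label{eq:chain}
\Big\|\sum_{l}a_l\,(\Gamma_{\mathcal A_l}-\Gamma_{\mathcal A_{l-1}})\psi_0\Big\|^2\\
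\le50\sum_l a_l^2\,\big[\chi(\mathcal A_{l-1})-\chi(\mathcal A_l)\big].
\end{multline}
\end{lemma}

\begin{proof}
Adjoin an auxiliary qubit. Let $\hat\rho$ be the pure state $(\ket0\psi_0+\ket1\psi_1)/\sqrt2$, and let $\hat\sigma$ be the same state with the auxiliary qubit dephased. Let $\rho$ and $\sigma$ be their reductions to the auxiliary qubit and $\mathcal A$. Dephasing is the average of the identity and conjugation by a Pauli $Z$, so $\rho\le2\sigma$. Purity gives $S(\rho)=S(\frac{\tau_0+\tau_1}2)$ and $S(\sigma)=\ln2+\frac12S(\tau_0)+\frac12S(\tau_1)$. Hence
\begin{equation}
\label{eq:coherence}
D(\rho\|\sigma)=S(\sigma)-S(\rho)=\ln2-\chi(\mathcal A).
\end{equation}

For $t>0$ define
\begin{align}
M_t&=\int_0^\infty e^{-t\rho z}\,\rho\,e^{-\sigma z}\,dz,\\
\Gamma_{\mathcal A}&=\int_1^2(2t+1)\bra1M_t\ket0\,dt,
\end{align}
where the matrix element is taken on the auxiliary qubit. The first integral converges because $\rho e^{-t\rho z}$ decays exponentially. Differentiating its integrand in $z$ shows that
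\begin{equation}
\label{eq:sylvester}
t\rho M_t+M_t\sigma=\rho .
\end{equation}

For unit vectors $\xi,\eta$ we have
\begin{align*}
\int_0^\infty\|\rho^{1/2}e^{-t\rho z}\xi\|^2dz&\le\frac1{2t},\\
\int_0^\infty\|\rho^{1/2}e^{-\sigma z}\eta\|^2dz&\le1,
\end{align*}
the second because $\rho\le2\sigma$. By Cauchy--Schwarz, $\|M_t\|\le(2t)^{-1/2}$. Since $(2t+1)/\sqrt{2t}\le5/2$ on $[1,2]$, we get $\|\Gamma_{\mathcal A}\|\le3$.

In case (i), $\rho=\ket+\!\bra+\otimes\omega$ and $\sigma=\frac12I\otimes\omega$, where $\omega$ is the state of $\mathcal A$. Then $(2t+1)\bra1M_t\ket0$ is the projector onto the support of $\omega$, which fixes $\psi_0$. In case (ii), $\rho$ and $\sigma$, and hence $M_t$, are conjugated by $\sum_x\ket x\!\bra x\otimes U_x$. In case (iii), the projectors commute with $\rho$ and $\sigma$, and hence with $M_t$.

For (iv), give the operators on the whole system the positive semidefinite form
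\begin{equation}
\langle Y,Y'\rangle_t=\tr(Y^\dagger Y'\hat\sigma)+t\,\tr(Y^\dagger\hat\rho\,Y'),
\end{equation}
with seminorm $\|\cdot\|_t$. Write $M_t^l$ for the operator that belongs to $\mathcal A_l$. By Eq.~(\ref{eq:sylvester}),
\[
\langle Y,M_t^l\rangle_t=\tr(Y^\dagger\hat\rho)
\]
for every $Y$ acting on the auxiliary qubit and $\mathcal A_l$. The right side does not depend on $l$. So $M_t^l-M_t^{l-1}$ is orthogonal to every operator on the auxiliary qubit and $\mathcal A_{l-1}$. These differences are therefore mutually orthogonal. With $q_l(t)=\|M^l_t\|_t^2$, we also have
\begin{equation}
\label{eq:pyth}
\|M_t^l-M_t^{l-1}\|_t^2=q_l(t)-q_{l-1}(t)\ge0 .
\end{equation}

Fix $l$, and let $(\lambda_a,\ket a)$ and $(\mu_b,\ket b)$ be the eigenvalues and eigenvectors of the corresponding $\rho$ and $\sigma$. Then
\[
q_l(t)=\tr(\rho M^l_t)=\sum_{a:\lambda_a>0}\sum_b\frac{\lambda_a^2\,|\!\braket{a|b}\!|^2}{t\lambda_a+\mu_b}.
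\]
Terms with $\mu_b=0$ vanish because $\rho\le2\sigma$. For $\lambda,\mu>0$,
\[
\int_0^\infty\Big(\frac{\lambda^2}{t\lambda+\mu}-\frac\lambda{1+t}\Big)dt=\lambda\ln\frac\lambda\mu .
\]
Thus $\int_0^\infty(q_l(t)-\frac1{1+t})\,dt=D(\rho\|\sigma)$, and Eq.~(\ref{eq:coherence}) gives
\begin{equation}
\label{eq:gap}
\int_0^\infty\big(q_l(t)-q_{l-1}(t)\big)dt=\chi(\mathcal A_{l-1})-\chi(\mathcal A_l).
\end{equation}

Finally, every operator $Y$ satisfies
\[
\|\bra1Y\ket0\psi_0\|^2\le2\tr(Y^\dagger Y\hat\sigma)\le2\|Y\|_t^2 .
\]
Apply this to $Y=\sum_la_l(M_t^l-M_t^{l-1})$. By convexity, orthogonality and $(2t+1)^2\le25$, the left side of Eq.~(\ref{eq:chain}) is at most
\[
50\sum_la_l^2\int_1^2\big(q_l(t)-q_{l-1}(t)\big)dt .
\]
The integrands are nonnegative for all $t>0$ by Eq.~(\ref{eq:pyth}), so Eq.~(\ref{eq:gap}) finishes the proof.
\end{proof}

\subsection{The energy of a protocol}

The next lemma allows any fixed schedule of messages, so the bandwidths may vary from round to round. The input distribution and the use of the chain rule are those of the information-complexity method~\cite{bjks,jrs,touchette}. The progress measure and the averaging over cuts are what we add.

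\begin{lemma}
\label{lem:energy}
Let nodes $A$ and $B$ hold $g_A,g_B:[K]\to\{0,1\}$. Suppose that a protocol decides with error at most $1/3$ whether some $j$ has $g_A(j)=g_B(j)=1$, with the answer appearing at a fixed node. Let $\phi:V\to[0,1]$ satisfy $\phi(A)=0$ and $\phi(B)=1$. Let $\mathcal E_t$ be the sum, over the qubits sent in round $t$, of the squared difference of $\phi$ between sender and receiver. Then
\begin{equation}
\label{eq:energy}
1+\sum_t\sqrt{\mathcal E_t}\ge c\sqrt K
\end{equation}
for an absolute constant $c>0$.
\end{lemma}

\begin{proof}
\emph{Normalization.} Run a constant number of copies in parallel, so that the error is at most $\epsilon=10^{-4}$. This multiplies each $\mathcal E_t$ by a constant. Purify the initial state and the local operations. We may assume that $A$ and $B$ use their inputs only as controls.

Add a last round in which the answering node copies its answer, in the computational basis, into two qubits and hands them directly to $A$ and $B$. This round has $\mathcal E_t\le1$. It suffices to prove $\sum_t\sqrt{\mathcal E_t}\ge\sqrt K/300$ for the modified protocol.

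\emph{Four states.} Choose $J\subseteq[K]$ uniformly at random. For each $l\in[K]$ prepare qubits $X_l,Q_l$ in the state $(\ket{00}+\ket{11})/\sqrt2$. If $l\in J$, give $X_l$ to $A$ as the value $g_A(l)$ and set $g_B(l)=0$. If $l\notin J$, give $X_l$ to $B$ as $g_B(l)$ and set $g_A(l)=0$. The protocol never touches the reference qubits $Q_l$. Let $\Psi_J$ be the resulting global pure state at a given stage.

Now choose $j\in[K]$ uniformly and independently. Delete $X_j$ and $Q_j$, and instead fix $g_A(j)=x$ and $g_B(j)=y$. Call the resulting state $\psi^{xy}$. It depends on $J$ only through $J\setminus\{j\}$. In $\psi^{00}$ there is never a solution, and in $\psi^{11}$ there always is one. Moreover,
\begin{equation}
\label{eq:global}
\Psi_J=\frac1{\sqrt2}\sum_{x}\ket{x}_{X_j}\ket x_{Q_j}\psi^{x0}\qquad(j\in J),
\end{equation}
and the same holds with $\psi^{0x}$ in place of $\psi^{x0}$ if $j\notin J$.

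\emph{Progress measure.} A register at node $v$ has height $h=\phi(v)$. We give $Q_l$ height $1$ if $l<j$ and height $0$ if $l>j$. For $0<z<\frac12$, apply Lemma~\ref{lem:transfer} to the pair $(\psi^{00},\psi^{10})$ and the set of registers with $h<z$. For $\frac12<z<1$, apply it to $(\psi^{00},\psi^{01})$ and the set of registers with $h>z$. Define
\begin{equation}
\Gamma^{\rm L}=2\int_0^{1/2}\!\Gamma_{\{h<z\}}\,dz,\quad
\Gamma^{\rm R}=2\int_{1/2}^1\!\Gamma_{\{h>z\}}\,dz .
\end{equation}
These operators have norm at most $3$ and act on disjoint sets of registers. The progress measure is
\begin{equation}
\Phi=\bra{\psi^{11}}\Gamma^{\rm L}\Gamma^{\rm R}\ket{\psi^{00}} .
\end{equation}

At the start the four states coincide, so $\Phi=1$ by property (i). At the end, let $O_0,O_1$ be the basis projectors of the copy of the answer held by $A$. They commute with $\Gamma^{\rm L}$ by property (iii), since the copy held by $B$ has height $1$. They commute with $\Gamma^{\rm R}$, which does not act on that qubit. Therefore
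\begin{equation}
\label{eq:final}
|\Phi|\le9\sum_{o}\|O_o\psi^{11}\|\,\|O_o\psi^{00}\|\le18\sqrt\epsilon<\tfrac12 .
\end{equation}

\emph{Local operations.} A layer of local operations acts on $\psi^{xy}$ as $U_x\otimes W\otimes V_y$. Here $U_x$ acts at $A$, $V_y$ acts at $B$, and $W$ is a product of input-independent unitaries at the other nodes. Each node lies wholly inside or wholly outside each of the sets $\{h<z\}$ and $\{h>z\}$. Property (ii) shows that the two operators become
\[
U_1W\,\Gamma^{\rm L}\,W^\dagger U_0^\dagger\quad\text{and}\quad V_1W\,\Gamma^{\rm R}\,W^\dagger V_0^\dagger .
\]
Hence $\Phi$ does not change.

\emph{Communication.} Sending qubits leaves the four vectors as they are and changes only the heights. Let every qubit sent in round $t$ move at constant speed from its old height to its new one as a parameter $\tau$ runs from $0$ to $1$. The speeds satisfy $\sum_C\dot h_C^2=\mathcal E_t$, and $\Phi$ is continuous and piecewise smooth in $\tau$.

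Discard the finitely many $\tau$ at which a moving qubit has height $0$, $\frac12$ or $1$, or meets a register with a different trajectory. Near any other $\tau$, fix an ordering of the registers by height. Break ties among work registers independently of $j$ and $J$, and place the input and reference qubits at the two ends. For a moving qubit $C$, let $\mathcal A_C$ be the set of registers that precede it. Then
\begin{equation}
\dot\Gamma^{\rm L}=-2\sum_{C:\,h_C<1/2}\dot h_C\,\big(\Gamma_{\mathcal A_C\cup C}-\Gamma_{\mathcal A_C}\big).
\end{equation}
All the sets in this sum belong to one chain. Property (iv) gives
\begin{equation}
\label{eq:speed}
\|\dot\Gamma^{\rm L}\psi^{00}\|^2\le200\sum_{C:\,h_C<1/2}\dot h_C^2\,\delta_{j,C},
\end{equation}
where $\delta_{j,C}=\chi(\mathcal A_C)-\chi(\mathcal A_C\cup C)$ refers to the pair $(\psi^{00},\psi^{10})$.

We now bound the average of $\delta_{j,C}$. Fix $J$ and $C$. Let $\mathcal B$ consist of the work registers that follow $C$ and the input qubits of $B$. For $j\in J$, the complement of $\mathcal A_C\cup C$ is $\mathcal B\,Q_{<j}$. Tracing $X_j$ out of Eq.~(\ref{eq:global}) makes $Q_j$ a classical copy of $x$, so
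\[
\delta_{j,C}=I(Q_j:C\,|\,\mathcal B\,Q_{<j})_{\Psi_J}\qquad(j\in J).
\]
By nonnegativity and the chain rule,
\begin{equation}
\sum_{j\in J}\delta_{j,C}\le I(Q_0\cdots Q_{K-1}:C\,|\,\mathcal B)_{\Psi_J}\le2\ln2 .
\end{equation}
Since $\delta_{j,C}$ does not depend on whether $j\in J$, its mean over $j$ and $J$ is at most $(4\ln2)/K<3/K$. Equation~(\ref{eq:speed}) now yields
\begin{equation}
\mathbb E\,\|\dot\Gamma^{\rm L}\psi^{00}\|^2\le600\,\mathcal E_t/K .
\end{equation}

The same bound holds for $\dot\Gamma^{\rm R}$. In that case one sums over $j\notin J$ and conditions on $Q_{>j}$, which have height $0$, so the chain rule is applied in the reverse order.

The operators $\Gamma^{\rm L},\dot\Gamma^{\rm L}$ act on registers below height $\frac12$, and $\Gamma^{\rm R},\dot\Gamma^{\rm R}$ act on registers above it. They therefore commute across the two halves, and
\begin{align*}
|\dot\Phi|&=\big|\bra{\psi^{11}}\big(\Gamma^{\rm R}\dot\Gamma^{\rm L}+\Gamma^{\rm L}\dot\Gamma^{\rm R}\big)\ket{\psi^{00}}\big|\\
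&\le3\|\dot\Gamma^{\rm L}\psi^{00}\|+3\|\dot\Gamma^{\rm R}\psi^{00}\| .
\end{align*}
Consequently $\mathbb E|\dot\Phi|\le150\sqrt{\mathcal E_t/K}$. Integrate over $\tau$, sum over the rounds, and compare with Eq.~(\ref{eq:final}). This gives $\frac12\le150\sum_t\sqrt{\mathcal E_t/K}$, as required.
\end{proof}

\subsection{Main theorem and consequences}

\begin{theorem}
\label{thm:main}
On every network and for every choice of $s\ge2$ sites, the number $T$ of rounds needed for Problem~\ref{prob}, or for its decision version, satisfies
\begin{equation}
\Omega\big(\sqrt{KR}\big)\le T\le\widetilde O\big(\sqrt{sKR}+m\big).
\end{equation}
The lower bound has an absolute constant and allows prior entanglement. If $s$ is bounded and $K\ge m^3$, then $T=\widetilde\Theta(\sqrt{KR})$.
\end{theorem}

\begin{proof}
The upper bound was proved in Sec.~\ref{sec:protocol}. For the lower bound, take sites $A,B$ with $R(A,B)=R$, and let all other sites accept every candidate. The minimizer $\phi$ of Eq.~(\ref{eq:dirichlet}) has $\mathcal E_t\le2/R$ in every round. Lemma~\ref{lem:energy} gives
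\[
1+T\sqrt{2/R}\ge c\sqrt K .
\]
The answer depends on both inputs, so by causality $T\ge\max\{1,\operatorname{dist}(A,B)/2\}$. By Eq.~(\ref{eq:Rrange}) this implies $T\sqrt{2/R}\ge1$. Hence $T\ge c\sqrt{KR/8}$. The argument applies whichever fixed node gives the answer. The last assertion follows from $R\ge1/m$.
\end{proof}

\begin{corollary}
\label{cor}
The following bounds hold with or without prior entanglement.

(a) Set disjointness on $K$ bits, between the two ends of a path of $d$ links of bandwidth $b$, takes $\Theta(d+\sqrt{Kd/b})$ rounds.

(b) On a tree of unit bandwidth with any number of sites, Problem~\ref{prob} takes $\widetilde\Theta(D+\sqrt{KD})$ rounds, where $D$ is the largest distance between two sites.

(c) A two-party protocol for set disjointness on $K$ bits, with messages of fixed lengths $c_1,\dots,c_r$, has $\sum_t\sqrt{c_t}=\Omega(\sqrt K)$. In particular it sends $\Omega(K/r)$ qubits.

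(d) Suppose that each link carries $O(\log n)$ qubits per round and each node initially knows only its own links (the quantum CONGEST model). For $4\le D\le n/(4\log_2n)$, computing the diameter of $n$-node networks of diameter at most $D+1$ takes $\Omega(\sqrt{nD}/\log n)$ rounds. Here the answer is required at a fixed node or at all nodes.
\end{corollary}

\begin{proof}
The lower bounds in (a) and (b) follow from Theorem~\ref{thm:main} and causality, with $R=d/b$ and $R=D$ respectively.

For the upper bound in (a), one party simply sends its input if $K\le bd$. Otherwise split the input into $bd$ blocks. On each block run the protocol of Aaronson and Ambainis~\cite{aa}, which exchanges $O(\sqrt{K/bd})$ qubits and never reports a nonexistent intersection. One qubit from every block can cross the path in $2d$ rounds.

The upper bound in (b) is parallel Grover search, as in Refs.~\cite{lgm,avdv}. Split the candidates into $\min\{D,K\}$ blocks. For a query, $v_1$ copies an index down the subtree that spans the sites, collects the AND of their values, and uncomputes. With pipelining, one query for every block takes $O(D\log(2K))$ rounds.

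For (c), apply Lemma~\ref{lem:energy} to a single link, where $\mathcal E_t=c_t$, and note that at least one qubit is sent. Then use $\sum_t\sqrt{c_t}\le(r\sum_tc_t)^{1/2}$. Part (d) is proved in Appendix~\ref{app:diameter}.
\end{proof}

Part (d) matches the $\widetilde O(\sqrt{nD})$ algorithm of Le Gall and Magniez~\cite{lgm} up to polylogarithmic factors. Part (c) contains Razborov's $\Omega(\sqrt K)$ theorem~\cite{razborov} and removes the polylogarithmic loss from the bound of Braverman \emph{et al.}~\cite{bgkmt}. Neither of those results is used in our proof.

\section{Conclusion}
\label{sec:conclusion}

We have shown that quantum search through $K$ candidates, with criteria held at different sites, takes $\Omega(\sqrt{KR})$ rounds on every network. For boundedly many sites and $K\ge m^3$, a quantum walk matches this up to polylogarithmic factors. In that regime the square-root dependence on $K$ found in Ref.~\cite{liao} survives the cost of communication, and the network enters only through its effective resistance. Nothing here uses the linearity of the candidates, so the protocol applies equally to a list of neural networks.

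Two questions remain. On general networks our bounds differ by a factor $\sqrt s$, which is unnecessary on trees of unit bandwidth; we do not know the right dependence on the number of sites. We also have no general formula for small $K$, where the cost of preparing the stationary state matters. Finally, we have counted rounds only, and make no claim about the number of local gates.

\appendix

\section{Proof of Lemma~\ref{lem:walk}}
\label{app:walk}

Put $\bar U=L^{-1}\sum_{r=0}^{L-1}U^r$. A flag is raised with probability $p=1-\|\bar U\psi\|^2$.

Suppose that the block has no solution. The vector $\alpha$ is orthogonal to the vectors in Eq.~(\ref{eq:hub}). For $i\ge1$ it has a component on $\ket{j,i}$ only if $g_i(j)=0$. Hence $P_v\alpha=\alpha$ for all $v$, and $\Pi\psi=\psi$. Also $\mathsf S\psi=\psi$, so $p=0$.

Now let $j^*$ be the only solution in the block. The only constraint that $\alpha$ violates is the one on $\ket{j^*,s}$ at $v_s\ne v_1$. Thus
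\begin{equation}
\label{eq:almost}
\|\psi-\Pi\psi\|\le(2k)^{-1/2}\le1/8 .
\end{equation}
Let $\alpha_0=k^{-1/2}\sum_j\ket{j,0}$ and $\xi=\Pi(\pi\otimes\alpha_0)$. We show that $\bar U\xi$ is small.

A flow is a function on arcs that changes sign under reversal. Its divergence at $v$ is the sum of its values on the arcs leaving $v$. For $i\ge2$, let $\theta_i$ be the unit flow of least energy from $v_1$ to $v_i$. As a vector indexed by arcs, it has $\|\theta_i\|^2\le2R$.

Let $\theta_0$ be the flow on a spanning tree with divergence $d_v/2m$ at each $v\ne v_1$ and $d_{v_1}/2m-1$ at $v_1$. Its values are at most $1$ in modulus, so $\|\theta_0\|^2\le2m$. Define
\begin{equation}
w=\sqrt{2m}\Big(\theta_0\otimes\alpha_0+\sqrt k\sum_{i=2}^s\theta_i\otimes\ket{j^*,i}\Big).
\end{equation}
Then $\mathsf Sw=-w$ and
\[
\|w\|^2\le4m(m+skR)\le4m^2+132\,sKR .
\]

Regard $w$ as a flow with values in the internal space. We have
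\[
\Pi w=\sum_vd_v^{-1/2}\ket{\pi_v}\otimes P_v\dv w(v).
\]
So $\Pi w=\xi$ follows once we check that
\[
\frac{\dv w(v)}{\sqrt{2m}}-\frac{d_v}{2m}\alpha_0\in\mathcal K_v\quad\text{for all }v.
\]
At a node that is not a site, this vector is zero. At $v_i$ with $i\ge2$, it is $-\sqrt k\ket{j^*,i}$, which is forbidden because $g_i(j^*)=1$. At $v_1$ it is $\sqrt k\sum_{i\ge2}\ket{j^*,i}-\alpha_0$. This is a combination of the three forbidden vectors
\[
\alpha_0-\sqrt k\ket{j^*,0},\quad\ket{j^*,0}-\sum_{i\ge1}\ket{j^*,i},\quad\ket{j^*,1}.
\]

Set $\zeta=(2\Pi-I)w$. Then $U\zeta=\mathsf Sw=-w$, so $(I-U)\zeta=2\xi$. The sum defining $\bar U\xi$ telescopes, and $\|\bar U\xi\|\le\|w\|/L$. Choose
\[
L=\Big\lceil16\sqrt{4m^2+132\,sKR}\Big\rceil ,
\]
so that $\|\bar U\xi\|\le1/16$.

By Eq.~(\ref{eq:almost}), $|\langle\xi,\psi\rangle|\ge2^{-1/2}-\frac18$. On the other hand, $0\le\bar U^\dagger\bar U\le I$ and $\|\xi\|\le1$ give
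\[
|\langle\xi,\psi\rangle|\le\|\bar U\xi\|+\|(I-\bar U^\dagger\bar U)\psi\|\le\tfrac1{16}+\sqrt p .
\]
Hence $\sqrt p>1/2$. \qed

\section{Proof of Lemma~\ref{lem:implement}}
\label{app:implement}

Every node keeps one register per walker. It is either empty or holds the walker's arc, internal state and clock. A walker is stored at the tail of its arc. Its description has $O(\log(Km))$ qubits.

\emph{Preparation.} Site $v_1$ creates a uniform superposition over each block and sends the index around an Euler tour of a spanning tree. A second register accompanies it and records the least rejecting site met so far. Any discarded value is left at the node that discarded it. Site $v_1$ copies out $c(j)$, and the tour is reversed to erase the work registers. Now $v_1$ can prepare $\pi\otimes\alpha$ and the clock locally.

Each walker is then sent down the tree. Every tree link reserves one time slot for it. A node swaps the walker into that slot if the tail of its arc lies beyond the link. This is reversible and leaves no record, since the decision depends only on the arc. With pipelining, all $m$ walkers are prepared in $\widetilde O(m)$ rounds.

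\emph{One step.} At step $r$, call a walker active if its clock is at least $r$. The reflection $2\Pi-I$ on active walkers is local, because $P_v$ depends only on the input of $v$.

To apply $\mathsf S$, fix a cutoff $\kappa$. For each outgoing arc, a node removes the active walkers on that arc from their registers. It writes their numbers, internal states and clocks, sorted by number, into a blank message with $\kappa$ slots. On basis states with at most $\kappa$ such walkers this map is injective, so it extends to a unitary.

The two ends of each unit link exchange their messages and apply the inverse maps. If no arc holds more than $\kappa$ walkers, this implements $\mathsf S$ exactly and leaves the messages blank. It takes $O(\kappa\log(Km))$ rounds.

\emph{Congestion.} In the ideal run the walkers are in a product state. By Lemma~\ref{lem:walk}, all but at most one of them stay uniformly distributed over the arcs. The probability that at least $\kappa$ of these occupy a given arc is at most $m^\kappa(2m)^{-\kappa}=2^{-\kappa}$. So, at each step, some arc exceeds the cutoff with probability at most $2m2^{-\kappa}$.

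By the triangle inequality, the actual and ideal final states differ by at most $2L\sqrt{2m2^{-\kappa}}$. Since $L$ is polynomial in $Km$, a cutoff $\kappa=O(\log(Km))$ gives the required accuracy.

Finally, each node tests for each walker whether it is present with its clock orthogonal to the uniform state. The OR of the results reaches $v_1$ in $O(m)$ rounds. \qed

\section{The diameter of a network}
\label{app:diameter}

We use the bit gadget of Abboud, Censor-Hillel and Khoury~\cite{ack}, with its cut links stretched into paths as in Ref.~\cite{lgm}. Let $d=D-3$, and let $K$ be the largest power of two not exceeding $n/4$. Write $j_l$ for bit $l$ of $j\in[K]$.

The left part has nodes $a_j$, nodes $p_{l,0},p_{l,1}$ for each bit position $l$, and a hub. Join $a_j$ to every $p_{l,j_l}$. Join the hub to every $p_{l,z}$, and to $a_j$ exactly when $g_A(j)=0$. The right part has nodes $a'_j$, $p'_{l,z}$ and a hub, joined in the same way using $g_B$.

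Connect $p_{l,z}$ to $p'_{l,1-z}$, and the two hubs to each other, by disjoint paths of length $d$. This uses $2K+(2\log_2K+1)(d+1)\le n$ nodes. Attach the remaining nodes as leaves to the left hub.

Any two of the long paths lie on a cycle of length at most $2d+4$, so their nodes are within distance $d+2$ of each other. Each $a_j$ and each leaf is within distance $3$ of the left end of every long path, and likewise on the right. Nodes in the same part are within distance $4\le d+3$. A leaf reaches each $a'_j$ in at most $d+3$ steps. If $j\ne j'$, a bit in which they differ gives a route of length $d+2$ from $a_j$ to $a'_{j'}$.

It remains to consider $a_j$ and $a'_j$. If $g_A(j)=0$ or $g_B(j)=0$, the route through the hubs has length at most $d+3$. Otherwise, the distances within the left part from $a_j$ to $p_{l,j_l}$, to the hub and to $p_{l,1-j_l}$ are $1$, $2$ and $3$. The distances within the right part from $a'_j$ to the other ends of the same three paths are $3$, $2$ and $1$. A route that crosses three or more times has length at least $3d+2\ge d+4$. So the distance is exactly $d+4$.

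The diameter is therefore $D+1$ if a solution exists, and at most $D$ otherwise. Let one node simulate the left part and another the right part. A diameter algorithm then decides disjointness on a fixed network of $2\log_2K+1$ parallel paths, each of length $d$ and bandwidth $O(\log n)$. Its resistance is $\Omega(D/\log^2n)$, and the lower bound of Theorem~\ref{thm:main} gives $\Omega(\sqrt{nD}/\log n)$ rounds. \qed

\end{document}
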